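# On a Short Proof of the Kasumba–Kunisch Shape Derivative Formula and the Condition for Its Validity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the formula of Kasumba and Kunisch for the shape derivative of a constrained cost functional. It rests on the mean value theorem and the divergence theorem. No transport theorem is needed, and one of the seven original assumptions is dropped. The original statement needs two repairs: it contains a misprint, and it takes for granted a chain rule under the integral sign that can fail. Under the remaining assumptions, and provided its terms are defined, the corrected formula is proved to hold if and only if this chain rule does. The chain rule is automatic if the derivative of the integrand grows at most linearly.

**Key words:** Shape derivative, adjoint equation, cost functional.

## 1 Introduction

This paper concerns the dependence on the domain $\Omega$ of the functional

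$$J(u,\Omega)=\int_\Omega j_1(C_\gamma u)\,dx,\qquad C_\gamma u=Cu+\gamma, \tag{1}$$

when the state $u$ is determined by

$$E(u,\Omega)=0,\quad u\in X. \tag{2}$$

Here (2) is the weak form of a partial differential equation, $X$ is a Hilbert space, $C$ is a linear operator and $\gamma$ is a given function. The classical way to differentiate $\hat J(\Omega)=J(u(\Omega),\Omega)$ passes through a derivative of the state [12]. Lagrangian methods, see [1], [4], [3], aim to avoid this. Ito, Kunisch and Peichl [7] showed that Hölder continuity of the state with exponent above $\frac12$ can replace its differentiability. Kasumba and Kunisch [8, Theorem 2.1] extended that result to (1), under assumptions (H1)–(H7) recalled below. Their proof splits the increment of the cost into eight terms. It then moves two of them to the perturbed domain and applies a transport theorem.

Short proofs of related formulas are known under other assumptions. The averaged adjoint method [13], [11] needs a family of perturbed adjoint states and a convergence condition on it. The argument of [10] needs the linearized state operator to be an isomorphism. Neither is assumed in [8].

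Our proof stays on the reference domain and has two steps. The first removes the perturbed state by one chain of equalities. It keeps the Taylor estimates of [7], [8], but replaces their rearrangement of the constraint by the mean value theorem in the deformation parameter, applied at the *perturbed* state. This device is familiar from envelope theorems such as [2], and here it makes (H4) unnecessary. The second step recognizes a divergence in what is left.

Theorem 2.1 of [8] cannot be proved exactly as printed, for two reasons.

- Its last term contains $C_\gamma$ where $C$ is meant. As printed, the formula need not vanish for the zero deformation. The application in [8, Section 3.2] uses $C$.
- Its proof ends by deducing from $j_1(C_\gamma u)\in W^{1,1}(\Omega)$ that a chain rule holds in $L^1$. This does not follow, and Section 3.3 gives an example in which all the assumptions hold and the formula is false.

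We isolate the missing chain rule as condition (R) and prove it *necessary and sufficient*. Thus (R) excludes no case in which the formula is true.

Section 2 contains the complete proof. Section 3, on which the proof does not depend, verifies (R) in the usual situations and gives the counterexample.

## 2 Shape derivative

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded $C^2$ domain, and let $\Omega\subset D$ be open with Lipschitz boundary. This covers the three configurations in [8]. Fix $\mathbf h\in C^2(\bar D,\mathbb R^d)$ with $\mathbf h|_{\partial D}=0$. For small $t$ the map $T_t(x)=x+t\mathbf h(x)$ is a diffeomorphism of $D$, and we put $\Omega_t=T_t(\Omega)$.

### 2.1 Notation

The Hilbert space $X$ is contained in $L^2(\Omega)^l$, and $\langle\cdot,\cdot\rangle$ is the pairing of $X^*$ with $X$. The data are $C\in\mathscr L(X,L^2(\Omega)^m)$, $\gamma\in L^2(D)^m$ and a differentiable function $j_1:\mathbb R^m\to\mathbb R$. As in [8], $C$ also denotes the corresponding operator on $X_t=\{v\circ T_t^{-1}:v\in X\}$.

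The state on $\Omega_t$ is $u_t\in X_t$, and its cost $\hat J(\Omega_t)=J(u_t,\Omega_t)$ is taken to be finite. We write

$$u^t=u_t\circ T_t,\qquad u=u^0,\qquad w=C_\gamma u,\qquad I_t=\det DT_t .$$

The outer unit normal is $\mathbf n$, and $c$ is a generic constant. Limits are taken as $t\downarrow0$. The proof is the same for $t\uparrow0$ if the assumptions hold there. For real quantities, $a_t\simeq b_t$ means $a_t-b_t=o(t)$.

Convergence in $L^1_{loc}$ means convergence in $L^1(\omega)$ for every open $\omega\Subset\Omega$. It makes sense for functions on $\Omega_t$, since $\omega\subset\Omega_t$ for small $t$.

### 2.2 Properties of $T_t$

Since $DT_t=I+tD\mathbf h$, we have uniformly on $\bar D$

$$I_t=1+t\operatorname{div}\mathbf h+O(t^2),\qquad (DT_t)^{-1}=I-tD\mathbf h+O(t^2). \tag{3}$$

The following lemma is standard, compare [6, Chapter 5]. We include its proof.

**Lemma 2.1.** *With all limits taken in $L^1_{loc}$:*

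*(1) If $g_t\to g$, then $g_t\circ T_t^{\pm1}\to g$.*

*(2) If $g\in W^{1,1}_{loc}(\Omega)$, then $(g\circ T_t^{\pm1}-g)/t\to\pm\nabla g\cdot\mathbf h$.*

*Proof.* For $\omega\Subset\omega'\Subset\Omega$ and small $t$, a change of variables gives $\|g\circ T_t^{\pm1}\|_{L^1(\omega)}\le2\|g\|_{L^1(\omega')}$. By density, this reduces (1) to the case $g_t=g\in C_c(\Omega)$, where it follows from uniform continuity. The same bound extends the identity

$$\frac{g\circ T_t-g}{t}=\int_0^1(\nabla g\circ T_{st})\cdot\mathbf h\,ds\quad\text{on }\omega$$

from smooth $g$ to $g\in W^{1,1}_{loc}(\Omega)$. Hence (1) gives (2) with the upper sign. For the lower sign, compose with $T_t^{-1}$ and use (1) again. □

### 2.3 The Eulerian derivative

**Definition 2.1.** *The Eulerian derivative in the direction $\mathbf h$ is the limit $d\hat J(\Omega)\mathbf h$ of $(\hat J(\Omega_t)-\hat J(\Omega))/t$, if this limit exists.*

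As in [8], we suppose that an adjoint state is given, that is, a solution $p\in X$ of

$$\langle E_u(u,\Omega)\psi,p\rangle=\int_\Omega j_1'(w)\cdot C\psi\,dx\quad\text{for all }\psi\in X. \tag{4}$$

We recall the assumptions of [8] with their original labels. Assumption (H4) is listed only for comparison.

**(H1)** There is a map $\tilde E\in C^1(X\times(-\tau,\tau),X^*)$, $\tau>0$, with $\tilde E(\cdot,0)=E(\cdot,\Omega)$, such that the state equation on $\Omega_t$ is equivalent to $\tilde E(u^t,t)=0$.

**(H2)** For small $t$ this equation has exactly one solution, and $\|u^t-u\|_X^2=o(t)$.

**(H3)** For each $\psi\in X$,
$$\langle E(v,\Omega)-E(u,\Omega)-E_u(u,\Omega)(v-u),\psi\rangle=O(\|v-u\|_X^2).$$

**(H4)** For each $\psi\in X$,
$$\langle\tilde E(u^t,t)-\tilde E(u^t,0),\psi\rangle\simeq\langle\tilde E(u,t)-\tilde E(u,0),\psi\rangle.$$

**(H5)** For each $v\in X$ we have $j_1(C_\gamma v)\in L^1(\Omega)$ and $j_1'(C_\gamma v)\in L^2(\Omega)^m$. Moreover,
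$$\Big|\int_\Omega I_t\big[j_1(C_\gamma u^t)-j_1(w)-j_1'(w)\cdot C(u^t-u)\big]dx\Big|\le c\|u^t-u\|_X^2 .$$

**(H6)** There are continuous matrix fields $A_t$ on $\bar D$ with $(A_t-I)/t\to\dot A$ in $L^\infty(\Omega)$, and functions $\mathscr G_t\to\mathscr G$ in $L^2(\Omega)^m$, such that
$$\begin{aligned}
y_t&:=(C_\gamma u_t)\circ T_t=A_tCu^t+t\mathscr G_t+\gamma,\\
w_t&:=\big(C_\gamma(u\circ T_t^{-1})\big)\circ T_t=A_tCu+t\mathscr G_t+\gamma .
\end{aligned}$$

**(H7)** We have
$$\int_\Omega I_t\big[j_1(y_t)-j_1(w_t)\big]dx\simeq\int_\Omega I_t\big[j_1(C_\gamma u^t)-j_1(w)\big]dx .$$

In [8], (H6) is written for the special case $\mathscr G_t=\mathscr G$. It implies

$$\frac{w_t-w}{t}\to\dot w:=\dot ACu+\mathscr G\quad\text{in }L^2(\Omega)^m. \tag{5}$$

The formula of [8] contains the expression $C(Du\,\mathbf h)$, with $Du\,\mathbf h$ written as $\nabla u^T\cdot\mathbf h$. This needs a definition, because $Du\,\mathbf h$ is in general not in $X$. It arises in [8] as the derivative

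$$C(Du\,\mathbf h)=-\lim_{t\downarrow0}\frac{C(u\circ T_t^{-1})-Cu}{t}, \tag{6}$$

and we say that it is *defined* if this limit exists in $L^1_{loc}$.

**Remark 2.1.** Let $C$ be a differential operator of order at most one with bounded coefficients on $D$, and let $u\in W^{2,1}_{loc}(\Omega)^l$. Then (6) exists and has its usual meaning. Indeed, by (3) and Lemma 2.1, $(u\circ T_t^{-1}-u)/t\to-Du\,\mathbf h$ and

$$\frac{D(u\circ T_t^{-1})-Du}{t}=\Big[Du\,\frac{(DT_t)^{-1}-I}{t}\Big]\circ T_t^{-1}+\frac{(Du)\circ T_t^{-1}-Du}{t}\to-D(Du\,\mathbf h).$$

The proof in [8] uses the stronger property $u\in H^2(D)^l$ at this point.

Finally, we introduce the condition

$$\varrho(t):=\int_\Omega I_t\big[j_1(w_t)-j_1(w)-j_1'(w)\cdot(w_t-w)\big]dx=o(t). \tag{R}$$

The integral is finite by (H5)–(H7). Condition (R) says that $\int_\Omega I_tj_1(w_t)\,dx$ may be differentiated under the integral sign at $t=0$. It involves neither the perturbed state nor the adjoint.

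One pointwise identity is needed for the theorem.

**Lemma 2.2.** *Let (H6) hold, let $j_1(w)\in W^{1,1}(\Omega)$, and let $C(Du\,\mathbf h)$ be defined. Then*

$$\nabla\big(j_1(w)\big)\cdot\mathbf h=j_1'(w)\cdot\big(\dot w+C(Du\,\mathbf h)\big)\quad\text{a.e. in }\Omega. \tag{7}$$

*Proof.* Fix $\omega\Subset\Omega$. For small $t$ we have $w\circ T_t=w_t-[C(u\circ T_t^{-1})-Cu]\circ T_t$ on $\omega$. Therefore (5), (6) and Lemma 2.1 give, in $L^1(\omega)$,

$$\frac{w\circ T_t-w}{t}\to\dot w+C(Du\,\mathbf h),\qquad\frac{j_1(w\circ T_t)-j_1(w)}{t}\to\nabla\big(j_1(w)\big)\cdot\mathbf h .$$

Along some sequence $t_k\downarrow0$ both limits hold at almost every $x\in\omega$. At such a point, (7) follows from the differentiability of $j_1$ at $w(x)$. □

**Theorem 2.1.** *Let (H1)–(H3) and (H5)–(H7) hold, and let $p$ solve (4). Suppose that $j_1(C_\gamma u)\in W^{1,1}(\Omega)$ and that $C(Du\,\mathbf h)$ is defined. Put*

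$$\Lambda=-\frac{d}{dt}\langle\tilde E(u,t),p\rangle\Big|_{t=0}+\int_{\partial\Omega}j_1(C_\gamma u)\,\mathbf h\cdot\mathbf n\,ds-\int_\Omega j_1'(C_\gamma u)\cdot C(Du\,\mathbf h)\,dx. \tag{8}$$

*Then*

$$\hat J(\Omega_t)-\hat J(\Omega)=t\Lambda+\varrho(t)+o(t). \tag{9}$$

*In particular, $d\hat J(\Omega)\mathbf h$ exists and equals $\Lambda$ if and only if (R) holds.*

*Proof.* *Step 1.* A change of variables gives $\hat J(\Omega_t)=\int_\Omega I_tj_1(y_t)\,dx$. By (H2), errors of size $\|u^t-u\|_X^2$ or $t\|u^t-u\|_X$ are $o(t)$. Hence

$$\begin{aligned}
\hat J(\Omega_t)-\int_\Omega I_tj_1(w_t)\,dx
&\simeq\int_\Omega I_t\big[j_1(C_\gamma u^t)-j_1(w)\big]dx&&\text{by (H7)}\\
&\simeq\int_\Omega I_t\,j_1'(w)\cdot C(u^t-u)\,dx&&\text{by (H5)}\\
&\simeq\langle E_u(u,\Omega)(u^t-u),p\rangle&&\text{by (3), (4)}\\
&\simeq\langle\tilde E(u^t,0),p\rangle&&\text{by (H3), (2)}\\
&\simeq-t\,\langle\partial_t\tilde E(u,0),p\rangle&&\text{by (H1).}
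\end{aligned}$$

For the last line, note that $s\mapsto\langle\tilde E(u^t,s),p\rangle$ vanishes at $s=t$. By the mean value theorem, its value at $s=0$ is $-t\langle\partial_t\tilde E(u^t,\theta),p\rangle$ for some $\theta\in(0,t)$. The partial derivative $\partial_t\tilde E$ is continuous at $(u,0)$, which gives the claim.

*Step 2.* Using first the definition of $\varrho$, then (3) and (5), and finally (7), we find

$$\begin{aligned}
\int_\Omega I_tj_1(w_t)\,dx-\hat J(\Omega)-\varrho(t)
&=\int_\Omega\big[(I_t-1)j_1(w)+I_t\,j_1'(w)\cdot(w_t-w)\big]dx\\
&\simeq t\int_\Omega\big[j_1(w)\operatorname{div}\mathbf h+j_1'(w)\cdot\dot w\big]dx\\
&=t\int_\Omega\big[\operatorname{div}\big(j_1(w)\mathbf h\big)-j_1'(w)\cdot C(Du\,\mathbf h)\big]dx .
\end{aligned}$$

The function $j_1'(w)\cdot C(Du\,\mathbf h)$ is integrable, since the other two terms of (7) are. The divergence theorem states that $\int_\Omega\operatorname{div}F\,dx=\int_{\partial\Omega}F\cdot\mathbf n\,ds$ for $F\in W^{1,1}(\Omega)^d$ on a bounded Lipschitz open set [5, Section 4.3]. Apply it to $F=j_1(w)\mathbf h$ and add the two steps to obtain (9). □

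**Remark 2.2.** The mean value argument shows that both sides of (H4) equal $t\langle\partial_t\tilde E(u,0),\psi\rangle+o(t)$. Thus (H4) is a consequence of (H1) and (H2).

## 3 Examples

### 3.1 Cost functionals for which (R) is automatic

**Proposition 3.1.** *Let (H5) and (H6) hold. Then (R) holds in each of the following cases.*

*(a) $C_\gamma$ is the identity, as in [7].*

*(b) $|j_1'(z)|\le c(1+|z|)$ for all $z\in\mathbb R^m$.*

*(c) $\gamma=0$, $H_0^1(\Omega)^l\subset X$, and $Cv=B(Dv)$ for a surjective linear map $B:\mathbb R^{l\times d}\to\mathbb R^m$. Examples are the gradient, the divergence and the curl.*

*Proof.* (a) Here $w_t=w$, so $\varrho=0$.

(b) By (5), every sequence $t_k\downarrow0$ has a subsequence along which $(w_t-w)/t$ converges almost everywhere and is dominated by some $g\in L^2(\Omega)$. Along it, the integrand of $\varrho(t)/t$ tends to zero almost everywhere and is dominated by $c(1+|w|+g)g$. Dominated convergence gives (R).

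(c) We show that (H5) forces (b), by the classical argument for superposition operators, compare [9]. If (b) fails, there are points $z_k$ with $|j_1'(z_k)|\ge2^k(1+|z_k|)$. Choose matrices $M_k$ with $BM_k=z_k$ and $|M_k|\le c|z_k|$, and put $r_k=\varepsilon|j_1'(z_k)|^{-2/d}$. These radii are summable, so for small $\varepsilon$ there are disjoint balls $\{|x-x_k|<2r_k\}$ in $\Omega$. Let $\chi\in C_c^\infty(\{|x|<2\})$ equal $1$ on the unit ball, and set

$$v(x)=\sum_k\chi\Big(\frac{x-x_k}{r_k}\Big)M_k(x-x_k).$$

The series converges in $H_0^1(\Omega)^l$, because $\sum_k|z_k|^2r_k^d\le\varepsilon^d\sum_k4^{-k}$. Since $Cv=z_k$ on $\{|x-x_k|<r_k\}$, each of these balls contributes the same positive amount to $\int_\Omega|j_1'(Cv)|^2dx$. The integral is therefore infinite, contrary to (H5). □

### 3.2 The cost functionals for vortex reduction

In applications, (H5), (H7) and (R) can be checked together.

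**Proposition 3.2.** *Let (H2) and (H6) hold. Suppose that for all $z$ and almost all $x\in\Omega$,*

$$|j_1'(z)|\le c(1+|z|),\qquad\big|j_1(w(x)+z)-j_1(w(x))-j_1'(w(x))\cdot z\big|\le c|z|^2. \tag{10}$$

*Then (H5), (H7) and (R) hold.*

*Proof.* Conditions (H5) and (R) follow at once from (10) and (5). For (H7), expand $j_1$ about $w$ at each of $y_t$, $w_t$ and $C_\gamma u^t$. Their squared $L^2$ distances to $w$ are $o(t)$, and hence so are the integrals of the remainders. The linear terms leave the difference $\int_\Omega I_t\,j_1'(w)\cdot(A_t-I)C(u^t-u)\,dx$, which is $O(t\|u^t-u\|_X)$. □

Consider the planar Navier–Stokes problem of [8, Section 3], with $\bar\Omega\subset D$ and velocity $\mathbf u\in H^2(\Omega)^2$. We take (H1)–(H3) and the existence of the adjoint as given; see [7] for these. The three functionals of [8] fit as follows.

- For $J_1=\frac12\int_\Omega|\operatorname{curl}\mathbf u|^2dx$, take $C_\gamma\mathbf u=D\mathbf u$ and $j_1(M)=\frac12(M_{21}-M_{12})^2$. Then (H6) holds with $A_tM=M(DT_t)^{-1}$ and $\mathscr G_t=0$.
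- For $J_2=\frac12\int_\Omega|A\mathbf u-\mathbf u_d|^2dx$ with $\mathbf u_d\in H^1(D)^2$, take $C\mathbf u=A\mathbf u$, $\gamma=-\mathbf u_d$ and $j_1(z)=\frac12|z|^2$. Then $A_t=I$, and $\mathscr G_t=(\gamma\circ T_t-\gamma)/t$ converges in $L^2(\Omega)^2$ by the proof of Lemma 2.1, carried out in $L^2$.
- For $J_3=\int_\Omega g_3(\det D\mathbf u)\,dx$ with $g_3(s)=\max(s,0)^3/(1+s^2)$, take $C_\gamma$ as for $J_1$ and $j_1=g_3\circ\det$. Suppose that $D\mathbf u$ is bounded, as it is in [8, Proposition 3.1].

In the first two cases $j_1$ is quadratic, so (10) holds. In the third, $j_1\in C^2$ and $|j_1'(M)|\le c|M|$, because $g_3'$ is bounded. Since $w$ is bounded, the second inequality in (10) follows from Taylor's theorem for $|z|\le1$ and from the growth bound for $|z|\ge1$.

In all three cases $w\in H^1$, so $j_1(w)\in W^{1,1}(\Omega)$, and Remark 2.1 applies. Theorem 2.1 therefore gives the derivative (8). This includes $J_3$, for which [8] gives a separate proof.

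### 3.3 A cost functional for which (R) fails

Let $d=3$, let $\Omega$ be the unit ball, and let $D$ be the concentric ball of radius $3$. Choose $\mathbf h\in C_c^\infty(D)^3$ equal to $(-x_2,0,0)$ for $|x|\le2$, so that $I_t=1$ on $\Omega$. Put

$$X=\{v\in H^1(\Omega)^2:\partial_2v_2=0\},\qquad Cv=(\partial_1v_1,\partial_2v_2),\qquad\gamma=0 .$$

Let $u=(|x|^{3/4},x_1)$, which lies in $H^2(D)^2$, and define the constraint by $\langle\tilde E(v,t),\psi\rangle=(v-u,\psi)_X$. Then $u^t=u$, and (H1)–(H4) hold. Finally, take the smooth bounded integrand

$$j_1(z)=\beta(z_1^{12}z_2),\qquad 0\le\beta\in C_c^\infty((1,2)),\quad\beta\not\equiv0 .$$

Both $j_1$ and $j_1'$ vanish where $z_2=0$. Hence (H5) holds, $j_1(Cu)=0\in W^{1,1}(\Omega)$, and $p=0$. A direct computation gives

$$y_t=w_t=(a,t),\qquad a(x)=\tfrac34x_1|x|^{-5/4}.$$

Thus (H6) holds with $A_t=I$ and $\mathscr G_t=(0,1)$, and both sides of (H7) vanish. By Remark 2.1, $C(Du\,\mathbf h)$ is defined. All assumptions of [8, Theorem 2.1] are met, and every term in (8) is zero.

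On the other hand, $a^{12}$ is homogeneous of degree $-3$, and $\beta(a^{12})$ vanishes outside $\Omega$. For small $t>0$, the substitution $x=t^{1/3}\xi$ gives

$$\hat J(\Omega_t)=\int_\Omega\beta\big(t\,a(x)^{12}\big)dx=\kappa t,\qquad\kappa=\int_\Omega\beta\big(a(\xi)^{12}\big)d\xi>0 .$$

Since $\hat J(\Omega)=0$, we obtain $d\hat J(\Omega)\mathbf h=\kappa\ne0=\Lambda$. Condition (R) therefore cannot be omitted from the general statement.
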